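# Maximizing multimodal panel likelihoods by marginalized iterated filtering, uniformly in the number of units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginalized panel iterated filter (MPIF) fits partially observed Markov models to large collections of time series. Its published justification concerns an idealized recursion with exact Bayes updates and Gaussian likelihoods. We analyze the particle algorithm itself, with shared and unit-specific parameters and without concavity. We assume a compact parameter space, series of bounded length, measurement densities bounded above and below, and smooth dependence on the parameters. Perturbations are applied once per unit, and accuracy is measured by the expected log-likelihood per unit.

First, when the $U$ units are in random order, MPIF maximizes globally over the unit-specific parameters. It also climbs the profile likelihood of the shared parameters for as long as the slope is bounded away from zero. The numbers of particles and iterations required do not depend on $U$. Second, if equal-weight resampling steps are added for the shared parameters, MPIF approximates the global maximum from any starting point, again with numbers of particles and iterations independent of $U$. The exact recursion can miss this maximum. Third, we give a panel on which the unmarginalized algorithm, started from a random point with $J$ particles and $M$ iterations, fails for every symmetric perturbation schedule unless $J\log(JMU)$ is at least of order $U$.

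## 1 Introduction

A panel consists of one time series for each of $U$ units. In a mechanistic analysis, each series is treated as a noisy record of its own latent Markov process. Some parameters are common to all units and others belong to a single unit, so the parameter dimension grows linearly with $U$. The likelihood is rarely available in closed form, and it may have exponentially many local maxima.

Iterated filtering maximizes such likelihoods using simulations of the latent process. It combines the repeated Bayes updates of data cloning (Lele et al., 2007) with a particle filter and random perturbations of the parameters (Ionides et al., 2015; Chen et al., 2025). The panel iterated filter (PIF) of Bretó et al. (2020) applies this idea to one unit after another. Wheeler et al. (2025) observed that PIF loses diversity in each unit's parameters while it filters the other units. Their marginalized panel iterated filter (MPIF) resamples only the shared parameters and those of the current unit. In their experiments, with up to 2500 units, it performs much better than PIF.

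The theory has not explained this performance. The convergence theorems for PIF fix $U$ and do not control how their constants depend on it. Marginalization makes the limiting recursion nonlinear, so these theorems do not apply to MPIF. Wheeler et al. proved convergence of the exact recursion for Gaussian likelihoods with limited correlation, and they raised the question of convergence more generally. Ning and Ionides (2023), building on Rebeschini and van Handel (2015), obtained dimension-free error bounds for an iterated block particle filter, but all of their parameters are unit-specific. The extension to shared parameters by Ionides et al. (2024) has empirical support only.

We address two questions. Does MPIF, run with finitely many particles, maximize a general panel likelihood? Does marginalization remove the growth with $U$ in the required number of particles? We work with bounded, smooth models on a compact parameter space, perturb the parameters once per unit, and measure log-likelihood per unit.

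Theorem 1 shows that MPIF, with the units in random order, solves the unit-specific problems globally and ascends the profile likelihood. Theorem 2 shows that extra resampling of the shared parameters yields the global maximum, whatever the shape of the likelihood and the order of the units. In both theorems the numbers of particles and iterations are independent of $U$, so the cost is linear in $U$. Theorem 3 shows that no symmetric perturbation schedule gives PIF this property.

Several ingredients come from earlier work. That a narrow population moves by its variance times the gradient of log fitness is classical in quantitative genetics (Lande, 1976), and a related identity underlies the first iterated filtering algorithm (Ionides et al., 2006). Langevin limits for small mutations appear in Whitelam et al. (2021), and global optimization by diffusions in Geman and Hwang (1986). We use the Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy (2019). Our Lemma 4 adapts the filter stability argument of Del Moral and Guionnet (2001). The main work is to combine these ideas for interacting swarms with latent states, uniformly in $U$, when the profile likelihood need not be differentiable.

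Section 2 describes the algorithm and gives Theorem 1. Section 3 treats global maximization, and Section 4 gives the lower bound for PIF. The assumptions and the full proofs are in the appendices.

## 2 Marginalized iterated filtering for panel models

Unit $u\in1{:}U$ has a latent Markov chain $X_{u,0:N_u}$ and data $y^*_{u,1:N_u}$. The observations are conditionally independent given the chain, and different units are independent. The model for unit $u$ depends on a shared parameter $\phi\in\mathbb R^d$ and a unit-specific parameter $\psi_u\in\mathbb T^k$, where $\mathbb T=\mathbb R/\mathbb Z$. The model is periodic in $\phi$. Parameters confined to a box are covered by writing each coordinate as an affine function of $\sin^2(\pi x)$.

Let $L_u(\phi,\psi_u)$ be the likelihood of unit $u$, and let $\ell_u=\log L_u$. For $\theta=(\phi,\psi_{1:U})$, the log-likelihood per unit and its profile are
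$$
\ell(\theta)=\frac1U\sum_{u=1}^U\ell_u(\phi,\psi_u),\qquad
P(\phi)=\frac1U\sum_{u=1}^UP_u(\phi),\qquad
P_u(\phi)=\max_\psi\ell_u(\phi,\psi).
$$
The global maximum is $P^*=\max P=\max\ell$. Conditions (A1)–(A3) of Appendix A bound the series lengths, the measurement densities and the parameter derivatives by a constant $K$. They place no restriction on the number or location of modes. Throughout, $C$ and $c$ denote positive constants that depend only on $K$, $d$ and $k$.

Unit-specific parameters are perturbed using a symmetric density $h$ on $\mathbb T^k$. We write
$$
\eta=\int|\xi|\,h(\xi)\,d\xi,\qquad \gamma=\frac{\inf h}{\sup h},
$$
and we assume that $\gamma>0$. A wrapped Gaussian density is one example.

**Algorithm 1.**

*Inputs:* the number of particles $J$, the number of iterations $M$, the number of idle steps $R\ge0$, a scale $s>0$, the density $h$, a starting value $\phi_0$, and arbitrary starting swarms $\Psi_{u,1:J}$.

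Set $\sigma=s/\sqrt U$ and $\Phi_j=\phi_0$ for all $j$. For $m\in1{:}M$, and within each iteration for $u\in1{:}U$, do the following.

1. *Perturb.* Add $\sigma Z_j$ to $\Phi_j$ and $\xi_j$ to $\Psi_{u,j}$, where $Z_j\sim\mathcal N(0,I)$ and $\xi_j\sim h$ are independent.
2. *Filter.* Run a bootstrap particle filter through $y^*_{u,1:N_u}$, with multinomial resampling at each observation. Particle $j$ starts with parameter $(\Phi_j,\Psi_{u,j})$, which its offspring inherit. Let $a(j)$ be the initial ancestor of the $j$th final particle. Replace $(\Phi_j,\Psi_{u,j})$ by $(\Phi_{a(j)},\Psi_{u,a(j)})$ for all $j$, and leave the other swarms alone.
3. *Idle.* Resample $\Phi_{1:J}$ multinomially with equal weights, $R$ times.

*Output:* $\hat\Theta=(\Phi_j,\Psi_{1:U,j})$ for a uniformly chosen index $j$.

With $R=0$, this is the MPIF algorithm of Wheeler et al. (2025), with perturbations at the start of each unit as in their Eqs. (8)–(9). PIF differs by also replacing $\Psi_{v,j}$ with $\Psi_{v,a(j)}$ for every $v\ne u$.

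The profile $P$ can have kinks where a unit switches between modes. We call $v$ a *subgradient* of $P$ at $y$ if $P(z)\ge P(y)+v\cdot(z-y)-o(|z-y|)$ as $z\to y$. Where $P$ is differentiable, its only subgradient is its gradient.

**Theorem 1.** *Assume (A1)–(A3), $U\ge2$ and $R=0$. Let the units be put in uniformly random order once, before the algorithm starts. Any fixed order may be used if $J\ge U^2$. For $0<\epsilon,\mu\le1$, choose*
$$
\eta\le(\mu\epsilon^2)^8,\qquad
J\ge\gamma^{-4}(\mu\epsilon^2)^{-8(d+2)},\qquad
s\le J^{-7},\qquad
M=\big\lceil(\mu^2\epsilon Js^2)^{-1}\big\rceil .
$$

*(a) We have $E\,\ell(\hat\Theta)\ge P(\phi_0)-C\epsilon$.*

*(b) Let $P(\phi_0)\le p\le P^*$. Suppose that every subgradient of $P$, at every $y$ with $P(\phi_0)-\epsilon\le P(y)\le p$, has norm at least $\mu$. Then $E\,\ell(\hat\Theta)\ge p-C\epsilon$.*

*Proof outline.* The shared swarm is narrow and moves little during $J$ iterations. Each unit-specific swarm therefore has time to find its global maximum given $\phi$. Filtering a unit then pushes the shared swarm along an approximate subgradient of $P_u$, at a rate set by the coalescence time of the swarm. That time changes little over $\sqrt J$ consecutive units, so the pushes average to an approximate subgradient of $P$. The details are in Appendices B and C.

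Only the profile of the shared parameters appears in Theorem 1. Local maxima in the $Uk$ unit-specific coordinates are no obstacle.

**Corollary 1.** *Assume the model conditions and ordering of Theorem 1, with $R=0$. Suppose that, for some $0<\mu_0\le1$,*
$$
|v|^2\ge\mu_0\,\big(P^*-P(y)\big)
$$
*for every subgradient $v$ at every $y$ with $P(y)\ge P(\phi_0)-\epsilon$. Then the algorithm can be tuned so that $J,M\le(C/(\mu_0\epsilon))^C$ and $E\,\ell(\hat\Theta)\ge P^*-C\epsilon$.*

*Proof.* If $P(\phi_0)\ge P^*-\epsilon$, use part (a). Otherwise use part (b) with $p=P^*-\epsilon$ and $\mu=\sqrt{\mu_0\epsilon}$. Let $h$ be a mixture of a wrapped $\mathcal N(0,x^2I)$ density, with weight $1-x$, and the uniform density, with weight $x$. Then $\eta\le Cx$ and $\gamma\ge cx^{k+1}$. Taking $x=c(\mu\epsilon^2)^8$, the smallest permitted $J$, and $s=J^{-7}$ gives the claim. ∎

With $\epsilon=1/U$, Corollary 1 brings the expected *total* log-likelihood within a constant of its maximum, at a cost polynomial in $U$ and $1/\mu_0$.

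## 3 Marginalized Bayes maps and global maximization

The idealized version of MPIF has no perturbations and no Monte Carlo error. We use the product form analyzed in the Gaussian proof of Wheeler et al. (2025). It maintains densities $\pi_\phi,\pi_1,\dots,\pi_U$, and at unit $u$ it makes the simultaneous updates
$$
\pi_\phi^{\rm new}(\phi)\propto\pi_\phi(\phi)\int L_u(\phi,\psi)\,\pi_u(\psi)\,d\psi,\qquad
\pi_u^{\rm new}(\psi)\propto\pi_u(\psi)\int L_u(\phi,\psi)\,\pi_\phi(\phi)\,d\phi. \tag{1}
$$
Ordinary data cloning concentrates on the maximum likelihood estimate (MLE) for every prior with full support. This property does not survive marginalization.

**Proposition 1.** *For every $U$, there is a model satisfying (A1)–(A3) with a unique MLE, and there are priors with densities between $2/3$ and $4/3$, for which the iterates of (1) never give more than $1/3$ of their mass to a fixed neighborhood of the MLE.*

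*Proof.* Take $d=k=1$. Let $b:\mathbb T\to[0,1]$ be smooth, supported in $(-1/4,1/4)$, and equal to one only at zero. Give each unit one binary observation, with likelihood
$$
L_u(\phi,\psi)=\tfrac15\big[1+2b(\phi)b(\psi)+3b(\phi-\tfrac12)b(\psi-\tfrac12)\big].
$$
The MLE has every coordinate equal to $1/2$.

Call a density $\pi$ *tilted* if $\pi(x+\frac12)\le\frac12\pi(x)$ for $|x|<1/4$. If $\pi_u$ is tilted, then $3\int b(\psi-\frac12)\pi_u(\psi)\,d\psi\le2\int b\,\pi_u$. The multiplier of $\pi_\phi$ in (1) is then no larger at $x+\frac12$ than at $x$. The same holds with the roles of $\pi_\phi$ and $\pi_u$ exchanged, so tilted densities remain tilted.

The density equal to $4/3$ on $(-1/4,1/4)$ and $2/3$ elsewhere is tilted. Every tilted density gives mass at most $1/3$ to $(1/4,3/4)$. ∎

### 3.1 Consistency with idle resampling

A finite swarm has random motion that (1) lacks, and this motion can carry it between modes. Its strength relative to the pull of the likelihood is set by how fast particle lineages coalesce. For a particle filter, that rate depends on the unit and on the parameters. Idle steps add a known coalescence rate, which dominates when $R$ is large.

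Idle steps need no new software. They are what MPIF does on an extra unit with $R$ missing observations and no perturbations. Inserting such a unit after each real one leaves the likelihood unchanged.

**Theorem 2.** *Fix $K,d,k$ and $\epsilon>0$. There is an $\eta_0>0$ with the following property. For each perturbation density $h$ with $\eta\le\eta_0$, there are values of $J,R,s,M$ such that*
$$
E\,\ell(\hat\Theta)\ge P^*-\epsilon
$$
*for every $U\ge2$, every model satisfying (A1)–(A3), every order of the units, and every starting configuration.*

*Proof outline.* Take $R\approx J/\kappa$. The expected coalescence time of the shared swarm is then close to $\kappa$ units, wherever the swarm is. We compare its motion with the diffusion $d\phi=\kappa\nabla P(\phi)\,dz+dW_z$. The stationary density of this diffusion is proportional to $e^{2\kappa P}$, which is a cloned profile likelihood. A bound on the time spent near kinks of $P$ makes the comparison uniform in $U$. The details are in Appendix D.

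For a fixed panel, $\ell$ is continuous on a compact space. As $\epsilon\to0$, the distance from $\hat\Theta$ to the set of MLEs therefore tends to zero in probability.

## 4 Particle depletion without marginalization

Consider identical units with no latent dynamics and one binary observation each, such that
$$
L_u(\phi,\psi)=\tfrac12\big(1+\tfrac1{10}\cos2\pi\psi\big),\qquad\psi\in\mathbb T. \tag{2}
$$
This model satisfies (A1)–(A3), and its profile is constant. By Theorem 1(a), MPIF without idle steps reaches any prescribed accuracy per unit with $J$ and $M$ independent of $U$.

**Theorem 3.** *Run PIF on the panel (2), with all particles starting at one uniformly distributed point. Before filtering unit $u$ in iteration $m$, perturb $\Psi_{u,1:J}$ by independent increments from any prescribed symmetric law, which may depend on $m$ and $u$. If*
$$
J\log(10JMU)\le U-1,
$$
*then $E\,\ell(\hat\Theta)\le P^*-1/20$.*

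Thus PIF with a bounded number of particles needs exponentially many iterations to come within $1/20$ of the maximum. With polynomially many iterations, it needs at least of order $U/\log U$ particles.

The proof is in Appendix E. Between two visits to a unit, the resampling done for other units removes all variation from its swarm. Selection can then act on each perturbation only once. This resembles the limit that linkage places on selection in finite populations (Hill and Robertson, 1966).

## 5 Discussion

Theorems 1 and 3 separate MPIF from PIF on the same panel, with the same kind of perturbations. They confirm particle depletion as a mechanism behind the advantage reported by Wheeler et al. (2025). Theorem 2 gives a global convergence guarantee for marginalized filtering, although Proposition 1 shows that the exact recursion has none.

The proofs suggest shrinking the perturbations of shared parameters like $U^{-1/2}$, and randomizing the order of the units. Lemma 3 shows that each unit's score is weighted by the current coalescence time. Heuristically, sorting units by size or by difficulty of filtering could therefore weight them unequally. We have not proved that random ordering is necessary in Theorem 1, or that idle steps are necessary in Theorem 2.

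The exponents in Theorem 1 are sufficient for the proof and are far too large to guide tuning. Theorem 2 gives no polynomial rate in $\epsilon$. Our constants may grow exponentially with the length of a series. Bounds like (A1) are also used by Bretó et al. (2020), but they exclude the Gompertz and measles examples of Wheeler et al. as formulated there. We have not treated perturbation at every observation time, which is the usual practice.

## References

- Bretó, C., Ionides, E. L. and King, A. A. (2020). Panel data analysis via mechanistic models. *J. Amer. Statist. Assoc.* 115, 1178–1188.
- Chen, Y., Gerber, M., Andrieu, C. and Douc, R. (2025). Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 207–239.
- Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 155–194.
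- Geman, S. and Hwang, C.-R. (1986). Diffusions for global optimization. *SIAM J. Control Optim.* 24, 1031–1043.
- Hill, W. G. and Robertson, A. (1966). The effect of linkage on limits to artificial selection. *Genet. Res.* 8, 269–294.
- Ionides, E. L., Bretó, C. and King, A. A. (2006). Inference for nonlinear dynamical systems. *PNAS* 103, 18438–18443.
- Ionides, E. L., Nguyen, D., Atchadé, Y., Stoev, S. and King, A. A. (2015). Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *PNAS* 112, 719–724.
- Ionides, E. L., Ning, N. and Wheeler, J. (2024). An iterated block particle filter for inference on coupled dynamic systems with shared and unit-specific parameters. *Statist. Sinica* 34. arXiv:2206.03837.
- Lande, R. (1976). Natural selection and random genetic drift in phenotypic evolution. *Evolution* 30, 314–334.
- Lele, S. R., Dennis, B. and Lutscher, F. (2007). Data cloning: easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecol. Lett.* 10, 551–563.
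- Ning, N. and Ionides, E. L. (2023). Iterated block particle filter for high-dimensional parameter learning: beating the curse of dimensionality. *J. Mach. Learn. Res.* 24. arXiv:2110.10745.
- Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25, 2809–2866.
- Wheeler, J., Abkemeier, A. J. and Ionides, E. L. (2025). Iterating marginalized Bayes maps for likelihood maximization with application to nonlinear panel models. arXiv:2511.17438.
- Whitelam, S., Selin, V., Park, S.-W. and Tamblyn, I. (2021). Correspondence between neuroevolution and gradient descent. *Nat. Commun.* 12, 6317.

## Appendix A. Assumptions for Theorems 1 and 2

There is a constant $K$ such that the following hold for every unit.

**(A1)** We have $1\le N_u\le K$. The measurement densities satisfy $K^{-1}\le f_{Y_{u,n}|X_{u,n}}(y^*_{u,n}\mid x;\phi,\psi)\le K$ for all $n,x,\phi,\psi$.

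**(A2)** The supports of the initial and transition densities do not depend on the parameters. On these supports, the logarithms of the initial, transition and measurement densities are $K$-Lipschitz in $\psi$. They are twice continuously differentiable in $\phi$, with gradient and Hessian of norm at most $K$.

**(A3)** The model has period one in each coordinate of $\phi$.

Differentiation under the integral shows that $\ell_u$ is bounded and Lipschitz, and that $\|\nabla_\phi^2\ell_u\|\le C_0$ for a constant $C_0$. Hence $P_u$ and $P$ are bounded and Lipschitz, and they become convex after adding $C_0|\phi|^2/2$. For any $\psi_{1:J}$, the function
$$
\Lambda(\phi)=\log\frac1J\sum_jL_u(\phi,\psi_j) \tag{3}
$$
has gradient and Hessian bounded by $C$. It also satisfies $\nabla^2\Lambda\succeq-C_0I$ and $\Lambda\le P_u$.

## Appendix B. Dynamics of the particle swarms

In this appendix the order of the units is fixed, and $R\ge0$ is arbitrary. We set $T=MU$ and assume
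$$
J\ge J_0,\qquad s\le J^{-7},\qquad T\le\sigma^{-3}, \tag{4}
$$
where $J_0$ is a sufficiently large constant. Implied constants in $O(\cdot)$ depend only on $K,d,k$. For a function $\varphi$ on $\mathbb R^d$, put
$$
[\varphi]_2=\sup|\nabla\varphi|+\operatorname{Lip}(\nabla\varphi),\qquad
[\varphi]_3=[\varphi]_2+\operatorname{Lip}(\nabla^2\varphi).
$$

Number the unit visits $t=0,\dots,T-1$, and let $u(t)$ be the unit at visit $t$. *Time $t$* is the moment just after the perturbation at that visit, and $\mathcal F_t$ is the history up to then. Time $T$ is defined by applying one further perturbation to the final swarms.

We insert a uniformly random shuffle of $\Phi_{1:J}$ just before each filtering pass. This does not change the joint law of the unordered swarms. Indeed, the last resampling at visit $t-1$ uses conditionally independent, identically distributed indices. It moves $\Phi$ but not $\Psi_{u(t)}$, because $U\ge2$. Given the history of the unordered swarms, the pairing of $\Phi$ with $\Psi_{u(t)}$ is therefore already uniform. At $t=0$ the same holds because the $\Phi_j$ are independent and identically distributed. Our final bounds depend only on the unordered swarms.

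### B.1 One filtering pass

Fix inputs $(\phi_i,\psi_i)$, $i\in1{:}J$, and put $L_i=L_u(\phi_i,\psi_i)$. Let $\nu_i$ be the number of final descendants of input $i$. The fraction of final pairs with a common initial ancestor is
$$
\hat c=\frac{\sum_i\nu_i(\nu_i-1)}{J(J-1)}.
$$
Write $\bar\phi$ for the mean of $\phi_{1:J}$, $V$ for their covariance matrix with divisor $J-1$, and $w=\max_i|\phi_i-\bar\phi|$.

**Lemma 1.**

*(i) If $|G_i|\le1$ for all $i$, then $E\big|J^{-1}\sum_i\nu_iG_i-\sum_iL_iG_i/\sum_iL_i\big|\le CJ^{-1/2}$.*

*(ii) We have $1/J\le E\hat c\le C/J$.*

*(iii) Replacing $\phi_{1:J}$ by $\phi'_{1:J}$ changes the log density of the simulated states and resampling indices by at most $CJ\max_i|\phi_i-\phi_i'|$.*

*(iv) If $\phi_{1:J}$ is shuffled uniformly before the pass, the expected change in $J^{-1}\sum_j\varphi(\phi_j)$ is*
$$
\nabla\Lambda(\bar\phi)^{\top}V\,\nabla\varphi(\bar\phi)+O\big([\varphi]_2\,(J^{-1/2}\operatorname{tr}V+J^3w^3)\big),
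$$
*with $\Lambda$ given by (3).*

*Proof.* (i) Let $\hat L$ be the product of the average weights over the observation times. At any stage of the pass, give each particle the value $G_i$ of its initial ancestor, multiplied by its conditional likelihood for the observations not yet used in resampling. Average these values, and multiply by the product of the average weights used so far.

Each simulation or resampling stage changes this quantity by a centered average of $J$ conditionally independent bounded terms. The quantity starts at $J^{-1}\sum L_iG_i$ and ends at $\hat LJ^{-1}\sum\nu_iG_i$. Hence
$$
E[\hat L\nu_i]=L_i,\qquad
E\Big|\frac{\hat L}J\sum_i\nu_iG_i-\frac1J\sum_iL_iG_i\Big|^2\le\frac CJ. \tag{5}
$$
Since $\hat L$ and the $L_i$ lie in $[c,C]$, using (5) for $G$ and for the constant one gives (i).

(ii) Let $\nu_{i,n}$ count the descendants of $i$ after $n$ resampling stages, so $\nu_{i,0}=1$. Given the past, $\nu_{i,n}$ is binomial with mean at most $K^2\nu_{i,n-1}$. By induction,
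$$
E\nu_{i,n}^4\le C. \tag{6}
$$
This gives the upper bound. For the lower bound, two final particles choose the same parent at the last resampling with probability at least $1/J$.

(iii) The density $\Pi$ of the pass is a product of $O(J)$ initial densities, transition densities and normalized weights. Move $\phi_{1:J}$ along a line on which each $\phi_i$ has speed at most one. By (A2), the logarithm of each factor has bounded first and second derivatives along this line. The first two derivatives of $\log\Pi$ are therefore $O(J)$, which proves (iii).

(iv) Let $m_i(\phi_{1:J})$ be the expected number of descendants of the value $\phi_i$, averaged over the shuffle. Since $\nu_i\le J$, its second derivative along a line as above is $O(J^3)$. The functions $m_i$ are equivariant under permutations, and they sum to $J$.

At the point $(\bar\phi,\dots,\bar\phi)$ we therefore have $m_i=1$. The gradient $\nabla_{\phi_i}m_i$ equals a vector $g$ that does not depend on $i$, and $\nabla_{\phi_j}m_i=-g/(J-1)$ for $j\ne i$. Taylor expansion gives
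$$
m_i=1+\frac J{J-1}\,g\cdot(\phi_i-\bar\phi)+O(J^3w^2). \tag{7}
$$

To identify $g$, consider the unshuffled pass with all $\phi_i=\bar\phi$. Put $S_i=\nabla_{\phi_i}\log\Pi$, so that $g=J^{-1}\sum_iE[\nu_iS_i]$. Only descendants of $i$ carry the parameter $\phi_i$. The derivative of the log of the $n$th weight sum is $O(\nu_{i,n-1}/J)$, and that sum appears $J$ times in $\Pi$. Thus
$$
|S_i|\le C\sum_n\nu_{i,n},\qquad
|\nabla_{\phi_i}\hat L|\le\frac CJ\sum_n\nu_{i,n}.
$$
Differentiating the first identity in (5), and using (6), gives $E[\hat L\nu_iS_i]=\nabla_\phi L_i+O(1/J)$.

Let $\bar L=J^{-1}\sum L_i$. By (5), (6) and the Cauchy–Schwarz inequality, replacing $\hat L$ by $\bar L$ in this expectation costs $O(J^{-1/2})$. Averaging over $i$ yields $g=\nabla\Lambda(\bar\phi)+O(J^{-1/2})$.

The expected change in (iv) equals $J^{-1}\sum_i(m_i-1)(\varphi(\phi_i)-\varphi(\bar\phi))$. Substituting (7) and expanding $\varphi$ completes the proof. ∎

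### B.2 The shared swarm

Let $\bar\Phi_t$, $V_t$ and $w_t$ be the mean, covariance and maximal deviation of the shared swarm at time $t$. Let $\bar\varphi_t=J^{-1}\sum_j\varphi(\Phi_{t,j})$. Let $\Lambda_t$ be the function (3) formed from the swarm of unit $u(t)$ at time $t$, and put $g_t=\nabla\Lambda_t(\bar\Phi_t)$.

Write $\hat c_t$ for the value of $\hat c$ at visit $t$. Set $\varrho=(1-1/J)^R$, and define the coalescence time scale by
$$
\tau_0=1,\qquad\tau_{t+1}=1+\varrho(1-\hat c_t)\tau_t. \tag{8}
$$
Lemma 1(ii) gives $E\tau_{t+1}\le1+(1-1/J)E\tau_t$ and $E\tau_{t+1}^2\le1+2E\tau_t+(1-1/J)E\tau_t^2$. Therefore
$$
1\le\tau_t,\qquad E\tau_t\le J,\qquad E\tau_t^2\le3J^2. \tag{9}
$$
Finally, put $\omega=\log(1/\sigma)$ and $A=\lceil J\omega^2\rceil$. By (4), $J\le\sigma^{-1/7}$.

**Lemma 2.** *Let $t\le T$.*

*(i) We have $Ew_t^3\le C(\sigma A\omega)^3$. In particular, $J^3Ew_t^3\le C\sigma^2J^{-1/2}$.*

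*(ii) Let $Y_t$ be a matrix-valued function of $\bar\Phi_t$ and the unit-specific swarms at time $t$. Suppose that it is bounded by $b$ and is $b$-Lipschitz in $\bar\Phi_t$. Then*
$$
E\operatorname{tr}(Y_tV_t)=\sigma^2E[\tau_t\operatorname{tr}Y_t]+O(b\,\sigma^2J^{-1/2}).
$$

*Proof.* Consider a window from time $t'$ to time $t=t'+A$. Put
$$
\phi^\circ=\bar\Phi_{t'},\qquad
\Omega=w_{t'}+\sigma\sum_{t'<r\le t}\max_j|Z_{r,j}|.
$$
Every shared particle in the window is within $\Omega$ of $\phi^\circ$.

Let $\mathbb P^\circ$ be the law obtained by computing each pass in the window as if all shared parameters were equal to $\phi^\circ$. The array $\Phi_{1:J}$ is still shuffled, resampled and perturbed as before. Conditionally on $\mathcal F_{t'}$ and the $Z_{r,j}$, Lemma 1(iii) gives
$$
\big|\log(d\mathbb P/d\mathbb P^\circ)\big|\le CJA\Omega. \tag{10}
$$

Let $\mathcal H$ be generated by $\mathcal F_{t'}$, the passes and the unit-specific arrays in the window. Under $\mathbb P^\circ$, it is independent of the shuffles, idle steps and Gaussian increments in the window.

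Given $\mathcal H$, a uniformly chosen pair of distinct particles at time $r+1$ has distinct ancestors at time $r$ with probability $\varrho(1-\hat c_r)$. Because of the shuffle, distinct ancestors again form a uniformly chosen pair. The pair thus has distinct ancestors at time $t'$ with probability
$$
W=\prod_{r=t'}^{t-1}\varrho(1-\hat c_r).
$$
Under either law, Lemma 1(ii) gives $E[W\mid\mathcal F_{t'}]\le e^{-\omega^2}$.

(i) Suppose that $w_{t'}\le2\sigma A\omega$ and that all $|Z_{r,j}|\le\omega$ in the window. Then $\Omega\le3\sigma A\omega$. The right side of (10) is at most $CJ^3\omega^5\sigma$, which is below $\log2$ when $J_0$ is large. Except with probability $2J^2e^{-\omega^2}$, all particles at time $t$ then have a single ancestor at time $t'$. In that case $w_t\le2\sigma A\omega$.

Apply this to successive windows, starting from $w_0\le2\sigma\max_j|Z_{0,j}|$. It shows that $w_t\le6\sigma A\omega$ for all $t\le T$, outside an event of probability at most
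$$
(T+1)\big(2J^2e^{-\omega^2}+J\,\mathbb P(|Z|>\omega)\big)\le C\sigma^{30}.
$$
On that event we use $w_t\le2\sigma\sum_{r\le t}\max_j|Z_{r,j}|$, whose $L^6$ norm is at most $C\sigma^{-2}\omega$. The Cauchy–Schwarz inequality gives the first bound. The second follows because $J^{13/2}\sigma\omega^9\le\sigma^{1/14}\omega^9\le C$.

(ii) Suppose first that $t\ge A$. The matrix $V$ is half the average of $(\Phi_i-\Phi_j)(\Phi_i-\Phi_j)^\top$ over distinct pairs. Hence
$$
E^\circ[V_{r+1}\mid\mathcal H]=\sigma^2I+\varrho(1-\hat c_r)\,E^\circ[V_r\mid\mathcal H].
$$
This is the recursion (8). We can therefore write
$$
E^\circ[V_t\mid\mathcal H]=\sigma^2\tau'I+WV_{t'},\qquad
\tau_t=\tau'+W\tau_{t'},
$$
where $\tau'\le A$ is a function of the $\hat c_r$ in the window.

Let $Y^\circ$ be $Y_t$ with $\bar\Phi_t$ replaced by $\phi^\circ$. It is $\mathcal H$-measurable. Part (i), the bound $\tau_{t'}\le T+1$, and the bound on $W$ show that the terms containing $W$ contribute $O(b\sigma^2J^{-1/2})$. Up to this error, $\operatorname{tr}\{Y^\circ(V_t-\sigma^2\tau'I)\}$ has mean zero under $\mathbb P^\circ$.

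This variable is bounded by $Cb(\Omega^2+\sigma^2A)$. By (10), changing $\mathbb P^\circ$ to $\mathbb P$ and $Y^\circ$ to $Y_t$ changes its mean by at most
$$
Cb\,E\big[(\Omega^2+\sigma^2A)JA\Omega\big]\le CbJ^5\omega^{11}\sigma^3\le Cb\,\sigma^2J^{-1/2}.
$$
Here we used $E\Omega^3\le C(\sigma A\omega)^3$, which follows from (i).

For $t<A$, start the window at the unperturbed initial swarm, with $\phi^\circ=\phi_0$. The argument is the same, and the terms containing $W$ are absent. ∎

**Lemma 3.**

*(i) For a deterministic function $\varphi$ and $t<T$,*
$$
E[\bar\varphi_{t+1}-\bar\varphi_t]
=\sigma^2E\big[\tau_t\,g_t\cdot\nabla\varphi(\bar\Phi_t)+\tfrac12\Delta\varphi(\bar\Phi_t)\big]
+O\big([\varphi]_3\,\sigma^2J^{-1/2}E\tau_t\big).
$$
*The formula also holds without the Laplacian term, with error $O([\varphi]_2\,\sigma^2J^{1/2})$.*

*(ii) Let $t\le t'\le\min\{T,\,t+(J+1)U\}$, and put $D=\min\{1,\max_j|\Phi_{t',j}-\bar\Phi_t|\}$. Then $ED^2\le C/J$.*

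*Proof.* (i) Lemma 2(ii), with $Y_t=I$, gives
$$
E\operatorname{tr}V_t\le C\sigma^2E\tau_t\le CJ\sigma^2.
$$
The effect of the filtering pass is given by Lemma 1(iv). Apply Lemma 2(ii) to its main term, with $Y_t=\nabla\varphi(\bar\Phi_t)g_t^\top$, and apply Lemma 2(i) to its remainder. Idle steps do not change the expectation.

The perturbation contributes $O([\varphi]_2\sigma^2)$. More precisely, it contributes $\frac12\sigma^2E\Delta\varphi(\bar\Phi_t)+O([\varphi]_3\sigma^2(\sigma+Ew_t))$, and $\sigma+Ew_t\le CJ^{-1/2}$. Both versions of (i) follow.

(ii) Take the $\mathcal F_t$-measurable function $\varphi(\phi)=1-\exp(-|\phi-\bar\Phi_t|^2)$. For $r\ge t$, Lemma 1(iv) gives
$$
E[\bar\varphi_{r+1}-\bar\varphi_r\mid\mathcal F_r]\le C(\sigma^2+\operatorname{tr}V_r+J^3w_r^3).
$$
The right side has mean at most $CJ\sigma^2$. Also $\bar\varphi_t\le\operatorname{tr}V_t$ and $D^2\le CJ\bar\varphi_{t'}$. Hence
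$$
ED^2\le CJ^2\sigma^2(t'-t+1)\le CJ^3s^2\le C/J.\qquad∎
$$

By (ii), moving the argument of a bounded Lipschitz function between positions of the shared swarm at most $(J+1)U$ visits apart costs $O(J^{-1/2})$ in $L^2$, times its bound and Lipschitz constant. We use this repeatedly.

### B.3 The unit-specific swarms

Put $\delta=\sqrt\eta+\gamma^{-2}J^{-1/2}$.

**Lemma 4.** *For every unit $u$ and every time $t$ with $(J+1)U\le t\le T$, the swarm $\Psi_{u,1:J}$ at time $t$ satisfies*
$$
E\Big[P_u(\bar\Phi_t)-\frac1J\sum_j\ell_u(\bar\Phi_t,\Psi_{u,j})\Big]\le C\delta.
$$

*Proof.* We may assume that $\eta\le1$. Put $\phi^\circ=\bar\Phi_{t-(J+1)U}$, $L=L_u(\phi^\circ,\cdot)$ and $L^*=\max L$. For a function $G$ and a probability measure $q$ on $\mathbb T^k$, define
$$
QG(\psi)=\int h(\xi)L(\psi+\xi)G(\psi+\xi)\,d\xi,\qquad
\mathcal Bq(G)=\frac{q(QG)}{q(Q1)}.
$$

Consider the last $J$ completed visits to unit $u$. Let $q_0$ be the empirical measure of its swarm before these visits, and let $q_i$ be the measure after the $i$th. Suppose that $|G|\le1$ and that $G$ is known before the $i$th visit. Then
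$$
E|q_i(G)-\mathcal Bq_{i-1}(G)|\le CJ^{-1/2}. \tag{11}
$$
To see this, apply Lemma 1(i), replace each $\Phi_j$ by $\phi^\circ$ using Lemma 3(ii), and average over the $J$ independent perturbations.

*Stability.* Since $h\ge\gamma\sup h$, we have $\inf Q^n1\ge\gamma\sup Q^n1$. The kernel $\tilde Q_nG=Q^nG/Q^n1$ is a product of $n$ Markov kernels. Each has density proportional to $h(\psi'-\psi)H(\psi')$ for a positive function $H$, so each dominates $\gamma$ times a fixed probability measure. Consequently
$$
\operatorname{osc}\tilde Q_nG\le(1-\gamma)^n\operatorname{osc}G.
$$

For probability measures $q$ and $q'$,
$$
\mathcal B^nq(G)-\mathcal B^nq'(G)
=\frac{(q-q')\big(Q^n1\,[\tilde Q_nG-\mathcal B^nq'(G)]\big)}{q(Q^n1)}.
$$
The number $\mathcal B^nq'(G)$ is a weighted average of $\tilde Q_nG$. Apply the identity with $q=q_i$, $q'=\mathcal Bq_{i-1}$ and $n=J-i$, use (11), and sum over $i$. For $G=Q1$, this gives
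$$
E|q_J(Q1)-\mathcal B^Jq_0(Q1)|\le C\gamma^{-2}J^{-1/2}.
$$
The oscillation bound also shows that $\mathcal B^nq(Q1)$ converges to a limit $\lambda_Q$ that does not depend on $q$. The error at $n=J$ is at most $C(1-\gamma)^J\le C\delta$.

*The limit.* Since $\mathcal B^nq(Q1)=q(Q^{n+1}1)/q(Q^n1)$, we have $\lambda_Q=\lim_nq(Q^n1)^{1/n}$. Take $q$ uniform on a cube of side $\sqrt\eta$ centered at a maximizer of $L$. Let $\mathsf H$ be convolution with $h$, restricted to this cube. It is self-adjoint on $L^2(q)$ because $h$ is symmetric.

For even $n$, the spectral theorem and Jensen's inequality give $\langle1,\mathsf H^n1\rangle\ge\langle1,\mathsf H1\rangle^n$. Here $\langle1,\mathsf H1\rangle$ is the probability that a uniform point stays in the cube after one perturbation, which is at least $1-C\sqrt\eta$. On the cube, $L\ge L^*-C\sqrt\eta$. Hence $\lambda_Q\ge L^*-C\sqrt\eta$.

*Conclusion.* We have $|Q1-L|\le C\eta$, so $E[L^*-q_J(L)]\le C\delta$. Moreover, $\log L^*-\log L\le C(L^*-L)$. Replacing $\phi^\circ$ by $\bar\Phi_t$ costs $CJ^{-1/2}$. If $u=u(t)$, the swarm has been perturbed once more, which costs $C\eta$. ∎

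The last perturbation and the width of the shared swarm change the expected output log-likelihood by $O(\delta)$. Thus, when $M\ge J+1$, Lemma 4 gives
$$
E\,\ell(\hat\Theta)\ge EP(\bar\Phi_T)-C\delta. \tag{12}
$$

Lemma 4 also provides approximate subgradients. Let $I$ be a block of consecutive visits within one iteration, starting at $t_I\ge(J+1)U$. Put $\phi_I=\bar\Phi_{t_I}$ and $P_I=|I|^{-1}\sum_{t\in I}P_{u(t)}$, and define
$$
g_I=\frac1{|I|}\sum_{t\in I}\nabla\Lambda_t(\phi_I),\qquad
e_I=\frac1{|I|}\sum_{t\in I}\big[P_{u(t)}(\phi_I)-\Lambda_t(\phi_I)\big]+2\|P_I-P\|_\infty .
$$
Since $\Lambda_t\le P_{u(t)}$ and $\nabla^2\Lambda_t\succeq-C_0I$, for all $y\in\mathbb R^d$ we have
$$
P(y)\ge P(\phi_I)+g_I\cdot(y-\phi_I)-\tfrac{C_0}2|y-\phi_I|^2-e_I. \tag{13}
$$
Jensen's inequality and Lemmas 3(ii) and 4 give
$$
0\le e_I\le C,\qquad Ee_I\le C\delta+2\|P_I-P\|_\infty. \tag{14}
$$

## Appendix C. Proof of Theorem 1

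Since $\ell$ is bounded, we may assume that $\epsilon$ is small. Then $J\ge J_0$, $M\ge2(J+1)$ and $\sigma^2T\le2$, so (4) holds. The tuning also gives
$$
\delta\le2(\mu\epsilon^2)^4,\qquad
(\mu^2\epsilon)^{-1}\le Js^2M\le2(\mu^2\epsilon)^{-1}.
$$

**The order of the units.** Put $B=\lceil\sqrt J\rceil$. If $U\le B$, treat each iteration as one block. Otherwise, divide it into consecutive blocks with lengths between $B$ and $2B$. Define
$$
\mathcal D=\sum_I\frac{|I|}U\,\|P_I-P\|_\infty ,
$$
where the sum is over the blocks of one iteration. With a single block, $\mathcal D=0$.

Under random ordering with $U>B$, each $P_I(\phi)$ has mean $P(\phi)$ and variance at most $C/B$. A grid of mesh $x$ on $\mathbb T^d$ gives $E\|P_I-P\|_\infty\le Cx+Cx^{-d/2}B^{-1/2}$. Taking $x=B^{-1/(d+2)}$ yields
$$
E\mathcal D\le CB^{-1/(d+2)}\le C(\mu\epsilon^2)^4. \tag{15}
$$
We condition on the order until the end of the proof.

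**A smooth substitute for the profile.** For $\lambda=c\epsilon\le1/(2C_0)$, let
$$
F(\phi)=\min_y\Big\{P(y)+\frac{|y-\phi|^2}{2\lambda}\Big\},
$$
and let $y(\phi)$ be the minimizer. The objective is strongly convex. The standard properties of the Moreau envelope (Davis and Drusvyatskiy, 2019) give that $F$ is continuously differentiable, that $\nabla F(\phi)=(\phi-y(\phi))/\lambda$ is a subgradient of $P$ at $y(\phi)$, and that $\nabla F$ is $C/\lambda$-Lipschitz. Since $P$ is Lipschitz, $|\nabla F|\le C$. For small $c$ we then have
$$
P(\phi)-\tfrac\epsilon8\le F(\phi)\le P(\phi),\qquad
F(\phi)-\tfrac\epsilon8\le P(y(\phi))\le F(\phi). \tag{16}
$$

Put $v=\nabla F(\phi_I)$ and $y=y(\phi_I)=\phi_I-\lambda v$. Convexity of $P+C_0|\cdot|^2/2$ gives
$$
P(\phi_I)\ge P(y)+\lambda|v|^2-\tfrac{C_0}2\lambda^2|v|^2.
$$
Adding this to (13), we obtain
$$
g_I\cdot\nabla F(\phi_I)\ge\tfrac12|\nabla F(\phi_I)|^2-e_I/\lambda. \tag{17}
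$$

**Ascent over one iteration.** Let $\chi$ be any smooth function with $0\le\chi'\le1$ and $|\chi''|\le C/\epsilon$. Put
$$
\varphi=\chi(F),\qquad\Gamma=\chi'(F)\,|\nabla F|^2.
$$
Then $[\varphi]_2\le C/\epsilon$, and $\Gamma$ is nonnegative, bounded and $C/\epsilon$-Lipschitz.

Here $\varrho=1$. By (8), (9) and Lemma 1(ii),
$$
E|\tau_{t+1}-\tau_t|\le C,\qquad
E[\tau_{t+J}\mid\mathcal F_t]\ge\sum_{i=0}^{J-1}(1-C/J)^i\ge cJ. \tag{18}
$$

Consider a block $I$ in the iteration that starts at time $mU$, where $m\ge J+1$. Sum Lemma 3(i) over the block. Replace $\tau_t$ by $\tau_{t_I}$, using the first part of (18) and $|I|\le2B$. Replace $\bar\Phi_t$ by $\phi_I$, using (9) and Lemma 3(ii). This gives
$$
\sum_{t\in I}E[\bar\varphi_{t+1}-\bar\varphi_t]
\ge\sigma^2|I|\Big\{E\big[\tau_{t_I}\,g_I\cdot\nabla\varphi(\phi_I)\big]-C\epsilon^{-1}J^{1/2}\Big\}.
$$
By (17), the expectation in braces is at least $\frac12E[\tau_{t_I}\Gamma(\phi_I)]-E[\tau_{t_I}e_I]/\lambda$. By (9) and (14),
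$$
E[\tau_{t_I}e_I]\le CJ\,(\delta+\|P_I-P\|_\infty)^{1/2}.
$$

In the other term, move the argument of $\Gamma$ to $\bar\Phi_{t_I-J}$, apply the second part of (18), and then move the argument to $\bar\Phi_{mU}$. We obtain
$$
E[\tau_{t_I}\Gamma(\phi_I)]\ge cJ\,E\Gamma(\bar\Phi_{mU})-C\epsilon^{-1}J^{1/2}.
$$
Summing over blocks, and using Jensen's inequality and $\sigma^2U=s^2$, gives
$$
E[\bar\varphi_{(m+1)U}-\bar\varphi_{mU}]
\ge Js^2\Big\{c\,E\Gamma(\bar\Phi_{mU})-C\epsilon^{-1}(\delta+\mathcal D)^{1/2}\Big\}.
$$

Lemma 3(ii) bounds the change during the first $J+1$ iterations by $CJ^{-1/2}$. It gives the same bound for the difference between $E\bar\varphi_t$ and $E\varphi(\bar\Phi_t)$. Therefore, for $0\le m\le m'\le M$,
$$
E\varphi(\bar\Phi_{m'U})\ge E\varphi(\bar\Phi_{mU})
+cJs^2\sum_{i=\max(m,J+1)}^{m'-1}E\Gamma(\bar\Phi_{iU})-\beta,
\qquad
\beta=\frac{C(\delta+\mathcal D)^{1/2}}{\mu^2\epsilon^2}. \tag{19}
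$$
When $m=0$, we may replace $E\varphi(\bar\Phi_0)$ by $\varphi(\phi_0)$, after enlarging the constant in $\beta$. By (15), the mean of $\beta$ over the ordering is at most $C\epsilon^2$.

**Part (a).** Take $\chi(x)=x$ in (19). By (16), $EP(\bar\Phi_T)\ge P(\phi_0)-\epsilon/8-\beta$. Now use (12) and average over the ordering.

**Part (b).** Put $x_0=P(\phi_0)-\epsilon/2$ and $F_m=F(\bar\Phi_{mU})$. By (16) and the hypothesis, $|\nabla F(\phi)|\ge\mu$ whenever $F(\phi)\in[x_0,p]$. We apply (19) three times.

First take $\chi$ equal to zero below $x_0$ and to $\epsilon/8$ above $x_0+\epsilon/4$. Since $\chi(F(\phi_0))=\epsilon/8$, we get
$$
\mathbb P(F_m\le x_0)\le8\beta/\epsilon\qquad\text{for every }m.
$$

Next take $\chi(x)=x$. Since $F$ is bounded,
$$
c\mu^2Js^2\sum_{m=J+1}^{M-1}\mathbb P(x_0\le F_m\le p)\le C+\beta.
$$
Some $m$ therefore satisfies $\mathbb P(x_0\le F_m\le p)\le C\epsilon(1+\beta)$. For this $m$, we have $\mathbb P(F_m\le p)\le C\epsilon+C\beta/\epsilon$.

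Finally take $\chi$ with $\min(x,p)-\epsilon\le\chi(x)\le\min(x,p)$, and apply (19) from this $m$ to $M$:
$$
EP(\bar\Phi_T)\ge E\chi(F_M)\ge E\chi(F_m)-\beta\ge p-C\epsilon-C\beta/\epsilon.
$$
Use (12) and average over the ordering. ∎

## Appendix D. Proof of Theorem 2

We will choose, in this order, a large $\kappa_0$, a long horizon $\mathcal T$, a small smoothing scale $r$, and the bound $\eta_0$. Given $h$, we then take $J$ large and set
$$
R=\lceil J/\kappa_0\rceil,\qquad s=J^{-7},\qquad M=\lceil\mathcal T/s^2\rceil .
$$
Condition (4) holds for large $J$, and $\sigma^2T\in[\mathcal T,\mathcal T+1]$. We write $o(1)$ for a term that tends to zero as $J\to\infty$ with the earlier choices fixed. All such terms are uniform in $U$, the model, the order of the units and the starting configuration. Constants denoted $C_1$ may depend on $\kappa_0$ and $\mathcal T$, but not on $r$ or $h$.

**The coalescence time.** Put $\kappa=1/(1-\varrho)$. For $J\ge\kappa_0$, we have $\varrho\le e^{-1/\kappa_0}$ and $\kappa_0/2\le\kappa\le\kappa_0+1$. Equation (8) gives $\tau_t\le\kappa$ and
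$$
\kappa-\tau_{t+1}=\varrho(\kappa-\tau_t)+\varrho\,\hat c_t\tau_t.
$$
By Lemma 1(ii),
$$
E|\kappa-\tau_t|\le\kappa\varrho^t+C\kappa^2/J=o(1)\qquad\text{for }t\ge J. \tag{20}
$$

**A comparison diffusion.** Let $P^{(r)}(\phi)=EP(\phi+rZ)$, with $Z\sim\mathcal N(0,I)$. This function is smooth and periodic, with $|P^{(r)}-P|\le Cr$ and $|\nabla P^{(r)}|\le C$. On $\mathbb T^d$, consider the generator and the functions
$$
\mathcal L=\tfrac12\Delta+\kappa\nabla P^{(r)}\cdot\nabla,\qquad
v_t=e^{\sigma^2(T-t)\mathcal L}P^{(r)}.
$$
We need two properties of $v_t$.

The first is a gradient bound that does not depend on $r$. The heat semigroup at time $z$ maps a function bounded by one to a function with gradient at most $Cz^{-1/2}$. By Duhamel's formula, $G(z)=\sup|\nabla e^{z\mathcal L}P^{(r)}|$ satisfies
$$
G(z)\le C+C\kappa\int_0^z(z-z')^{-1/2}G(z')\,dz'.
$$
The Gronwall inequality for this kernel gives
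$$
\sup|\nabla v_t|\le C_1. \tag{21}
$$
The same argument, applied to the differentiated equation, bounds each higher derivative of $v_t$ in terms of $\kappa_0$, $\mathcal T$ and $r$.

The second property is that $v_0$ is close to $P^*$. The drift is bounded by $C\kappa$. Girsanov's theorem and the Cauchy–Schwarz inequality show that, from any starting point, the diffusion lies in a set $S\subset\mathbb T^d$ at time one with probability at least $ce^{-C\kappa^2}|S|^2$. One of $S$ and its complement has measure at least $1/2$. The time-one kernel therefore contracts total variation by a factor $1-\alpha$, where $\alpha>0$ depends on $\kappa_0$ but not on $r$.

The invariant density is $\pi_\kappa\propto\exp(2\kappa P^{(r)})$. Its relative entropy with respect to the uniform density is nonnegative, so
$$
2\kappa\,\pi_\kappa(P^{(r)})\ge\log\int_{\mathbb T^d}e^{2\kappa P^{(r)}}
\ge2\kappa\max P^{(r)}-C(1+\log\kappa).
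$$
The last step restricts the integral to a cube of side $1/\kappa$ around a maximizer. Hence
$$
v_0(\phi_0)\ge P^*-Cr-C\,\frac{1+\log\kappa}\kappa-C(1-\alpha)^{\mathcal T-1}. \tag{22}
$$

**Comparison with the algorithm.** We have $v_{t+1}-v_t=-\sigma^2\mathcal Lv_{t+1}+\sigma^2o(1)$, uniformly in $\phi$. Apply Lemma 3(i) with $\varphi=v_{t+1}$, and sum over $t$. The Laplacian terms cancel, leaving
$$
EP^{(r)}(\bar\Phi_T)-v_0(\phi_0)
=\sigma^2\sum_{t<T}E\Big[\big(\tau_tg_t-\kappa\nabla P^{(r)}(\bar\Phi_t)\big)\cdot\nabla v_{t+1}(\bar\Phi_t)\Big]+o(1).
$$
The first $J+1$ iterations contribute at most $C_1s^2(J+1)=o(1)$. In each later iteration, replace $\tau_t$ by $\kappa$, using (20). Replace $v_{t+1}$ and $\bar\Phi_t$ by their values at the start of the iteration, using Lemma 3(ii) and the derivative bounds.

Let $I(m)$ be the block consisting of the whole iteration that starts at time $mU$. Then $P_{I(m)}=P$, whatever the order of the units. By (21),
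$$
\big|EP^{(r)}(\bar\Phi_T)-v_0(\phi_0)\big|
\le C_1s^2\sum_{m=J+1}^{M-1}E\big|g_{I(m)}-\nabla P^{(r)}(\bar\Phi_{mU})\big|+o(1). \tag{23}
$$

**Kinks of the profile.** For $I=I(m)$, define
$$
H(y)=P(\phi_I+y)-P(\phi_I)-g_I\cdot y+\tfrac{C_0}2|y|^2+e_I.
$$
This function is convex, it is nonnegative by (13), and $H(0)=e_I$. Write $E_Z$ for expectation over $Z\sim\mathcal N(0,I)$ alone. Gaussian integration by parts gives
$$
\big|\nabla P^{(r)}(\phi_I)-g_I\big|=r^{-1}\big|E_Z[Z\,H(rZ)]\big|\le Cr^{-1}E_ZH(2rZ).
$$
The inequality holds because $|z|$ times the density of $Z$ is at most $C$ times the density of $2Z$.

The function $x\mapsto E_ZH(xZ)$ is convex. It equals $e_I$ at zero, and for $x>0$ its derivative is $x\,(\Delta P^{(x)}(\phi_I)+dC_0)$. Its value at $2r$ is therefore at most $e_I+4r^2(\Delta P^{(2r)}(\phi_I)+dC_0)$. Thus
$$
\big|\nabla P^{(r)}(\phi_I)-g_I\big|\le Ce_I/r+Cr\big(\Delta P^{(2r)}(\phi_I)+dC_0\big). \tag{24}
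$$

The last bracket is nonnegative everywhere, and it can be large near a kink. Its sum along the trajectory is nevertheless bounded. To see this, apply Lemma 3(i) with $\varphi=P^{(2r)}$ and sum over $t$. Since $\tau_t\le\kappa$, and $P^{(2r)}$ and its gradient are bounded by $C$,
$$
\tfrac12\sigma^2\sum_{t<T}E\,\Delta P^{(2r)}(\bar\Phi_t)\le C+C\kappa(\mathcal T+1)+o(1).
$$
Lemma 3(ii) then gives
$$
s^2\sum_{m<M}E\big[\Delta P^{(2r)}(\bar\Phi_{mU})+dC_0\big]\le C_1+o(1). \tag{25}
$$

**Conclusion.** By (14), $Ee_{I(m)}\le C\sqrt\eta+o(1)$. Combining this with (12) and (22)–(25) yields
$$
P^*-E\,\ell(\hat\Theta)\le
C\,\frac{1+\log\kappa}\kappa+C(1-\alpha)^{\mathcal T-1}+C_1r+C_1\frac{\sqrt\eta}r+o(1).
$$
Choose $\kappa_0$, $\mathcal T$, $r$, $\eta_0$ and $J$ in turn, so that each of the five terms is at most $\epsilon/5$. None of these choices depends on $U$. ∎

## Appendix E. Proof of Theorem 3

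Define a modified process as follows. Just before perturbing unit $u$, choose one member of $\Psi_{u,1:J}$ uniformly, and overwrite all members with its value. Couple this process with PIF using the same perturbations and resampling variables. The two agree until the first visit at which the visited swarm contains two different values.

**The coupling rarely fails.** There is nothing to prove when $J=1$, so let $J\ge2$. In the modified process, the weights at each visit are conditionally independent and identically distributed. Given the past, the law of the ancestor map is therefore invariant under relabeling of the parents.

For a unit $v$ that is not being visited, this has two consequences. Averages over its swarm are unchanged in expectation. Also, the fraction of pairs with different values of $\Psi_v$ is multiplied in expectation by $\mathbb P(a(1)\ne a(2))\le1-1/J$.

There are $U-1$ such steps between successive visits to $v$. If the swarm contains two different values, the fraction of differing pairs is at least $2/J$. At the first visit to each unit, its swarm is constant. A union bound shows that the coupling fails with probability at most
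$$
\tfrac12JMU\,e^{-(U-1)/J}\le\tfrac1{20}.
$$

**The modified process cannot concentrate.** Fix $u$, and let $z$ be the expected swarm average of $\cos2\pi\Psi_{u,j}$. Initially $z=0$. Neither the overwriting nor the visits to other units change $z$.

At a visit to $u$, let $\psi$ be the common value after overwriting. Put $x_j=\cos2\pi(\psi+\xi_j)$ and $\rho=E\cos2\pi\xi_j$. By symmetry of the increments, given $\psi$, the $x_j$ have mean $\rho\cos2\pi\psi$. Their variance is at most
$$
E\big|e^{2\pi i\xi_j}-\rho\big|^2=1-\rho^2\le2(1-|\rho|).
$$

Let $\bar x$ and $\hat v$ be the sample mean and variance of $x_{1:J}$, with divisor $J$. The conditional mean of the swarm average after resampling is
$$
\frac{\sum_jx_j(1+x_j/10)}{\sum_j(1+x_j/10)}
=\bar x+\frac{\hat v}{10+\bar x}\in\Big[\bar x,\ \bar x+\frac{\hat v}9\Big].
$$
The new value $z'$ therefore satisfies
$$
|z'|\le|\rho|\,|z|+\tfrac29(1-|\rho|).
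$$
By induction, $|z|\le2/9$ at all times, for every perturbation schedule.

**Conclusion.** Returning to PIF through the coupling, every coordinate $\hat\Psi_u$ of the output satisfies $E\cos2\pi\hat\Psi_u\le\frac29+\frac1{10}$. For $x\in[-1,1]$, concavity of the logarithm gives $\log(11/10)-\log(1+x/10)\ge(1-x)/11$. Hence
$$
P^*-E\,\ell(\hat\Theta)\ge\frac1{11}\Big(1-\frac29-\frac1{10}\Big)>\frac1{20}.\qquad∎
$$
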